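# Relative AIDE: Measuring the accuracy of inference algorithms with bias proportional to the divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing an approximate inference algorithm means deciding whether its error is small. The auxiliary inference divergence estimator (AIDE) of Cusumano-Towner and Mansinghka bounds the symmetrized KL divergence $D$ between two inference algorithms from above in expectation. Its bias is additive, and it persists when $D=0$. This paper introduces *relative AIDE*, which recombines the same runs into an upper bound with multiplicative bias. The bound lies between $D$ and $\kappa D$, where $\kappa$ is a negative moment of the meta-inference weights, and it is nonincreasing in the number of meta-inference runs. Three runs of each algorithm per output are necessary and sufficient. Under moment conditions, a stratified version estimates any divergence $D\le d$ to within $\varepsilon d$ using $O(\varepsilon^{-2}d^{-1}\log(1/d))$ runs, where AIDE needs $\Omega(\varepsilon^{-3}d^{-2})$. We prove a matching lower bound, including the logarithm, for all adaptive black-box estimators.

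## 1 Introduction

Users of approximate inference often tune a fast target algorithm until it is close to a slow gold standard. AIDE [1] supports this by estimating the symmetrized KL divergence $D$ between the two output distributions. It replaces their intractable densities with estimates from *meta-inference*, which reconstructs an algorithm's random choices from its output. The main theorem of [1] states that the expected estimate is at least $D$, and that more meta-inference runs cannot increase it.

The gap in that theorem reflects the error of meta-inference, so even a perfect target algorithm can receive a poor score. For this reason AIDE does not register the convergence of Markov chain Monte Carlo (MCMC) in [1]. Later methods tighten or debias the log density estimates (Section 4), but their error guarantees do not shrink with $D$.

This paper gives guarantees that do. The key idea is to write the divergence as a squared difference divided by a logarithmic mean. The square can be estimated without bias, so Jensen's inequality is needed only for the denominator. Working with pairs of outputs removes the unknown normalizing constants.

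Theorem 1 gives a monotone upper bound whose bias is proportional to $D$. Theorem 2 shows that it uses the fewest possible runs per output. Theorem 3 determines the total cost of measuring a small divergence, up to a constant factor. The table compares guarantees under the moment conditions of Definition 3.

| Estimator | Bias with $M$ runs per output | Runs for error $\varepsilon d$ when $D\le d$ |
|---|---|---|
| AIDE [1] | nonnegative; order $1/M$ even at $D=0$ | $\Omega(\varepsilon^{-3}d^{-2})$ |
| Multilevel debiasing [10, 11] | zero, but $M$ is random and unbounded | $O(\varepsilon^{-2}d^{-2})$ |
| This paper | nonnegative; $O(D/M)$ | $\Theta(\varepsilon^{-2}d^{-1}\log(1/d))$, optimal |

## 2 Background

We use the formalism of [1]. An *instance* consists of a gold-standard algorithm $g$ and a target algorithm $t$. Algorithm $i\in\{g,t\}$ generates a trace $u$ and an output $x$ from a joint density $q_i(u,x)$ with marginal $q_i(x)$. Its meta-inference sampler draws $u\sim r_i(u;x)$. We can evaluate
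$$\xi_i(u,x)=Z_i\,\frac{q_i(u,x)}{r_i(u;x)},$$
where $Z_i>0$ may be unknown. The quantity of interest is $D=\mathrm{KL}(q_g\|q_t)+\mathrm{KL}(q_t\|q_g)$, taken between the output densities.

We assume that the output densities are positive on a common space, and that $r_i(\cdot\,;x)$ and $q_i(\cdot\mid x)$ have the same null sets. If these conditions fail on a set of positive probability, AIDE itself is infinite with positive probability.

A *forward run* draws $(u,x)\sim q_i$ and returns $x$ and the value $\xi_i(u,x)$. A *meta-inference run* at $x$ draws $u\sim r_i(\cdot\,;x)$ and returns $\xi_i(u,x)$. Let $R_i^x$ be the law of the latter value. The definition of $\xi_i$ gives
$$\int s\,R_i^x(ds)=Z_iq_i(x),\qquad \text{law of a forward run}=Z_i^{-1}s\,R_i^x(ds)\,dx. \tag{1}$$
Conversely, any family $R^x$ of laws on $(0,\infty)$ with integrable mean arises in this way, by taking the trace to be $s$.

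AIDE draws $N_g$ gold-standard outputs and $N_t$ target outputs. At each output it collects $M_g$ values of $\xi_g$ and $M_t$ values of $\xi_t$. For the algorithm that produced the output, the first value comes from the forward run. All other values come from meta-inference. Writing bars for averages, $\hat D_{\rm AIDE}$ is the mean of $\log(\bar\xi_g/\bar\xi_t)$ over gold-standard outputs plus the mean of $\log(\bar\xi_t/\bar\xi_g)$ over target outputs.

An estimator is *black-box* if it sees only the values of $\xi_g$ and $\xi_t$, and uses outputs only as inputs to meta-inference. It may be randomized and may choose its runs adaptively. Each run of either kind costs one unit. All estimators in this paper are black-box.

## 3 Estimating the symmetrized KL divergence to relative accuracy

This section sets up density estimates on pairs of outputs, illustrates them for common inference algorithms, and presents two estimators with their guarantees.

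### 3.1 Pairs, blocks and inflation factors

For a pair $z=(x,x')$, define
$$a=q_g(x)q_t(x'),\qquad b=q_t(x)q_g(x'),\qquad \theta=\log(a/b).$$
Both $a$ and $b$ are probability densities in $z$, and $\mathrm{KL}(a\|b)=\mathrm{KL}(b\|a)=D$. The logarithmic mean $L(a,b)=(a-b)/\log(a/b)$, with $L(a,a)=a$, satisfies
$$\frac1{L(a,b)}=\int_0^1\frac{d\lambda}{\lambda a+(1-\lambda)b},\qquad \sqrt{ab}\le L(a,b)\le\max(a,b). \tag{2}$$
Averaging the two KL divergences gives
$$D=\frac12\int\frac{(a-b)^2}{L(a,b)}\,dz. \tag{3}$$

**Definition 1 (Block).** A *block* of size $(m_g,m_t)$ at $z$ consists of $m_i$ values of $\xi_i$ at each of $x$ and $x'$, for $i\in\{g,t\}$. It determines
$$A=\bar\xi_g(x)\,\bar\xi_t(x'),\qquad B=\bar\xi_t(x)\,\bar\xi_g(x').$$
It is *fresh* if all its values come from new, independent meta-inference runs. Size $m$ means size $(m,m)$.

In a fresh block, $A$ and $B$ have means $Z_gZ_ta$ and $Z_gZ_tb$. The common factor cancels in both of our estimators, so we analyze them with $Z_g=Z_t=1$. We write $\mathbb E_z$ for expectation over fresh blocks at a fixed $z$.

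**Definition 2 (Inflation factor).** Let $W_i(x)=\xi_i/(Z_iq_i(x))$ be the mean-one weight of a meta-inference run at $x$, and let $\bar W_{i,m}(x)$ be the average of $m$ independent copies. The *inflation factor* of algorithm $i$ is
$$\kappa_i(m)=\sup_x\mathbb E\big[1/\bar W_{i,m}(x)\big]\in[1,\infty].$$

For example, $\kappa_i(1)=1+\sup_x\chi^2\big(r_i(\cdot\,;x)\,\|\,q_i(\cdot\mid x)\big)$. If $\mathbb EW_i^4$ and $\mathbb EW_i^{-2}$ are bounded uniformly in $x$, then
$$\kappa_i(m)=1+O(1/m). \tag{4}$$
Indeed, $\mathbb E[1/\bar W]-1=\mathbb E[(\bar W-1)^2/\bar W]\le\big(\mathbb E(\bar W-1)^4\;\mathbb EW^{-2}\big)^{1/2}$ by Cauchy–Schwarz and Jensen.

### 3.2 Examples

A variable $S\in[\alpha,\beta]$ with $\alpha>0$ satisfies $S+\alpha\beta/S\le\alpha+\beta$. Taking expectations and applying the AM–GM inequality gives the Kantorovich inequality
$$\mathbb E[S]\,\mathbb E[1/S]\le\frac{(\alpha+\beta)^2}{4\alpha\beta}. \tag{5}$$

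**Variational inference and rejection sampling.** The output density is *tractable*, meaning that $\xi_i=Z_iq_i(x)$. Hence $\kappa_i=1$.

**Sequential Monte Carlo and annealed importance sampling.** The meta-inference of [1] gives $\xi=p(x,y)/\widehat{p(y)}$, where $p(x,y)$ is the model and $\widehat{p(y)}$ is the sampler's marginal likelihood estimate. If the weight functions are bounded above and away from zero, then $\widehat{p(y)}$ lies in some interval $[\alpha,\beta]$, and (5) bounds $\kappa_i$.

**Markov chain Monte Carlo.** Suppose the target takes $T$ steps of a kernel that is reversible for the posterior $\pi$, starting from a density $q_0$. Put $w=q_0/\pi$. The meta-inference of [1] runs $T$ steps from $x$, reaches a state $X_T$, and returns
$$\xi_t=p(x,y)\,\frac{q_0(X_T)}{p(X_T,y)}=\pi(x)\,w(X_T).$$
If $\alpha\le w\le\beta$, then (5) bounds $\kappa_t$ uniformly in $T$.

### 3.3 The relative divergence estimator

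Algorithm 1 makes exactly the runs that AIDE makes with $N_g=N_t=N$.

> **Algorithm 1: Relative AIDE**
>
> **Require:** $N\ge1$, and for each $i\in\{g,t\}$ a decomposition of $M_i\ge3$ into three positive integers, the last of which is $m_i$. One choice is $(1,1,M_i-2)$.
>
> Repeat $N$ times:
> 1. Draw $x\sim q_g$ and $x'\sim q_t$. Collect the four lists of values that AIDE uses at these outputs.
> 2. Cut the lists according to the decompositions, forming blocks $(A_1,B_1)$, $(A_2,B_2)$ and $(A_3,B_3)$. Both forward values fall in the first block.
> 3. Compute
> $$H=\frac{A_1-B_1}{A_1+B_1}\cdot\frac{A_2-B_2}{L(A_3,B_3)}.$$
>
> **Return** the average $\hat D_{\rm rel}$ of the values of $H$.

For a fresh block of size $(m_g,m_t)$, and with the convention $0\cdot\infty=0$, define
$$\overline D(m_g,m_t)=\frac12\int(a-b)^2\;\mathbb E_z\!\left[\frac1{L(A,B)}\right]dz.$$

**Theorem 1.** *Let $\kappa=\kappa_g(m_g)\,\kappa_t(m_t)$.*

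*(a) On every instance, $\overline D$ is nonincreasing in $m_g$ and $m_t$, and*
$$D\le\overline D(m_g,m_t)\le\kappa D.$$

*(b) $\mathbb E\hat D_{\rm rel}=\overline D(m_g,m_t)$ whenever the expectation exists in the extended reals. It exists if $\kappa<\infty$.*

*(c) With no moment condition, replacing $H$ by $\max(H,-c)$ for any $c\ge0$ gives an estimator whose expectation exists and is at least $\overline D$. If all weights $W_i$ lie in $[1/K,K]$ and $c\ge K^8$, this replacement changes nothing.*

Appendix A contains the proof. In outline, the first block converts the sampling density into one factor $a-b$, and the second block supplies another. The third block overestimates $1/L(a,b)$ on average, because $1/L$ is convex. Under the conditions of (4), the bias is $O\big(D\,(m_g^{-1}+m_t^{-1})\big)$.

The next result describes the limits of any such guarantee. Call an instance *simple* if its gold standard is tractable and $\xi_g,\xi_t$ take finitely many values.

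**Theorem 2.** *Consider a black-box estimator that makes the runs of AIDE for fixed $(N_g,N_t,M_g,M_t)$. Suppose that on every simple instance its expectation is finite, is at least $D$, and is zero when $D=0$. Then:*

*(a) $M_t\ge3$.*

*(b) If $M_t=3$, then for every $k\ge1$ the ratio of its expectation to $D$ has supremum at least $k$ over simple instances with $D>0$ and $\kappa_t(1)\le k$.*

*(c) On some simple instance its expectation exceeds that of AIDE.*

Appendix B contains the proof. Parts (a) and (b) show that Algorithm 1 uses the fewest possible runs, and that at this budget its factor is exactly optimal for a tractable gold standard. Part (c) shows that an upper bound that is exact at $D=0$ cannot also be as tight as AIDE on every instance.

### 3.4 The stratified estimator

A small divergence may come from rare pairs with large $|\theta|$, or from common pairs with small $|\theta|$. The first case calls for many outputs, and the second for many runs per output. Algorithm 2 uses inexpensive pilot blocks to handle each scale separately.

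**Definition 3 (Regular instance).** Let $V=\mathbb E[\theta^2]$ for $z\sim q_g\otimes q_t$. An instance is *$K$-regular* if $V\le KD<\infty$ and
$$\|W_i(x)\|_{12}\le K,\qquad\|1/W_i(x)\|_{12}\le K\qquad\text{for all }i,x.$$

The condition $V\le KD$ holds whenever $|\theta|\le K-2$; see (9) in Appendix C.

For a block $\omega$, write $F(\omega)=1/L(A,B)$. Pooling the values of two blocks gives a block $\omega'\cup\omega''$.

> **Algorithm 2: Stratified relative AIDE**
>
> **Require:** positive integers $N,J,I$. Put $M=2^J$. Let $v_1,\dots,v_I$ be probabilities with $v_n\propto2^{-3n/2}$. A *pilot* $\ell_k$ is the value $\log(A/B)$ of a fresh block of size $2^k$.
>
> For each stratum $j=0,\dots,J$, score $N2^{J-j}$ independent pairs as follows.
> 1. Draw $z$ by one forward run of each algorithm.
> 2. For $k=j,\dots,J-1$ in order, draw $\ell_k$. If $\ell_k^2\le2^{-j}$, stop with score $0$.
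> 3. If $j\ge1$, draw $\ell_{j-1}$, and stop with score $0$ if $\ell_k^2>2^{-(j-1)}$ for all $j-1\le k<J$.
> 4. Form a block $(A_1,B_1)$ of size $M$ containing the forward values, and a fresh block $(A_2,B_2)$ of size $M$.
> 5. Draw $n\sim v$, a fresh block $\omega$ of size $1$, and fresh blocks $\omega',\omega''$ of size $2^{n-1}$. Put
> $$\tilde F=F(\omega)+\frac{F(\omega'\cup\omega'')-\frac12F(\omega')-\frac12F(\omega'')}{v_n}.$$
> 6. Assign the score $\displaystyle\tilde H=\frac{A_1-B_1}{A_1+B_1}\,(A_2-B_2)\,\tilde F$.
>
> **Return** $\hat D_{\rm str}$, the sum over strata of the average score in each stratum.

**Theorem 3.** *Let $K\ge3$ and $0<d,\varepsilon\le1/64$, and put*
$$n_*=\frac{\log(1/d)}{\varepsilon^2d}.$$
*There are constants $c,C>0$, depending only on $K$, with the following properties.*

*(a) The parameters of Algorithm 2 can be chosen from $(K,d,\varepsilon)$ so that, on every $K$-regular instance,*
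$$D\le\mathbb E\hat D_{\rm str}=\overline D(2^I,2^I)\le\Big(1+\frac\varepsilon4\Big)D,\qquad \operatorname{Var}\hat D_{\rm str}\le\frac{\varepsilon^2d\,(D+d)}{400},$$
*and the expected number of runs is at most $C(1+D/d)\,n_*$. In particular, the root mean squared error is at most $\varepsilon d$ when $D\le d$.*

*(b) Any black-box estimator with root mean squared error at most $\varepsilon d$ on all $K$-regular instances with $D\le d$ makes at least $c\,n_*$ runs in expectation on one of them.*

*(c) On $K$-regular instances, $D\le d$ can be distinguished from $D\ge(1+\varepsilon)d$ with error probability at most $1/3$ using at most $Cn_*$ runs. Any black-box test that does this makes at least $c\,n_*$ runs in expectation on some such instance.*

Appendix C proves the upper bounds and Appendix D the lower bounds. The lower bounds hold even with a tractable gold standard and known normalizing constants.

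## 4 Related Work

The closest work is AIDE [1], which builds on BREAD [2]. Lew et al. [3, Appendix D.2] extend AIDE to recursive meta-inference. Related constructions bound entropies [4] and divergences averaged over simulated data [5]. In these constructions the gap consists of KL divergences over auxiliary variables, and it need not vanish with the divergence being measured.

A second line of work improves estimates of a single log density. Importance weighted bounds are monotone in the sample size [6] and have bias of order $1/M$ [7]. We reuse the leave-one-out argument of [6]. Jackknife corrections reduce the bias but come without a guaranteed sign [8, 9]. Randomized multilevel methods remove it using an unbounded number of runs, and reach error $\delta$ at cost $O(\delta^{-2})$ under moment conditions [10, 11]. Step 5 of Algorithm 2 is their antithetic construction, applied to $1/L$.

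Other ingredients also have precedents. Liu, Liu and Rubin [12] cancel normalizing constants with a cross ratio over two chains in a Gibbs sampler diagnostic. Products of independent replicates are standard estimates of a squared conditional mean [13]. Struski et al. [14] use ratios of independent estimates to obtain additive upper bounds on a log likelihood. Our allocation across strata follows Levin's work investment strategy [15], and abandoning uninformative samples early is familiar from [16, 17].

Lee and Valiant [17] determine the adaptive cost of estimating a mixture of coins with a known gap. Their reduction from many coins to one is the model for part of Appendix D. The logarithm in our lower bound comes from a stopping-time inequality that controls all gap sizes together. Adaptive estimation of other nested functionals is studied in [18, 19]. To our knowledge, neither the multiplicative upper bound of Theorem 1 nor the rate of Theorem 3 has appeared before.

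## 5 Comparisons with AIDE

Both comparisons are analytical, and Appendix E proves them.

### 5.1 Comparing the bias for Markov chain Monte Carlo

**Corollary 4.** *Take the MCMC target of Section 3.2 with $0<\alpha\le q_0/\pi\le\beta$, and a tractable gold standard with $q_g=\pi$. Let $D_T$ be the divergence after $T$ steps. For every $T$,*
$$\mathbb E\hat D_{\rm AIDE}\ge\frac{\chi^2(q_0\|\pi)}{\beta M_t},\qquad\text{whereas}\qquad D_T\le\mathbb E\hat D_{\rm rel}\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\,D_T.$$
*Moreover, $\operatorname{Var}\hat D_{\rm rel}\le(\beta/\alpha)^2/N$.*

Thus the new bound tends to zero at the same rate as the true divergence, with $M_t=3$ and unchanged meta-inference. The bound from AIDE stays above a level set by the initialization.

### 5.2 Comparing the cost of measuring a small divergence

**Proposition 5.** *If AIDE with fixed parameters meets the accuracy requirement of Theorem 3(b), it makes at least $1/(24\,\varepsilon^3d^2)$ runs.*

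With exact densities, simple Monte Carlo meets the requirement using $O(\varepsilon^{-2}d^{-1})$ pairs, since $\operatorname{Var}\theta\le Kd$. Theorem 3 shows that relying on meta-inference multiplies this rate by $\log(1/d)$, and that this factor is unavoidable.

## 6 Discussion

Relative AIDE lets the measurement error shrink as the target algorithm improves. Two practical questions remain.

*Should it replace AIDE?* When $D$ is large, or the weights are often near zero, AIDE can be tighter. Theorem 2(c) shows that some such trade-off is necessary. AIDE and Algorithm 1 use the same runs, so both can be reported. Individual values of $\hat D_{\rm rel}$ can be negative.

*Does it settle MCMC convergence diagnosis?* It does not. Corollary 4 removes the floor in the bias, but it requires a gold standard, and its constants can grow exponentially with dimension.

We have not evaluated the estimators numerically. We have also not optimized the moment order in Definition 3 or the dependence on $K$. The lower bounds leave room for methods that exploit the structure of the output space.

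## A Proof of Theorem 1

Consider a statistic of $z$, the four averages in each block, and any independent randomness. Call it *symmetric* if it is unchanged when $x$ and $x'$ are exchanged together with their values. This exchange swaps $a$ with $b$, and $A$ with $B$ in every block. The statistic $H$ is symmetric.

Below, $\mathbb E$ refers to the actual sampling scheme. Under $\mathbb E_z$, every block is fresh, including the first.

**Lemma A.** *For symmetric $f\ge0$,*
$$\mathbb Ef=\frac12\int\mathbb E_z[(A_1+B_1)f]\,dz.$$

*Proof.* By (1), $\mathbb Ef=\int\mathbb E_z[ss'f]\,dz$, where $s$ is the first value of $\xi_g$ at $x$ and $s'$ is the first value of $\xi_t$ at $x'$. The statistic depends on the first block only through its averages. By exchangeability, we may replace $s$ and $s'$ by the corresponding averages, whose product is $A_1$. Exchanging $x$ and $x'$ shows that $\int\mathbb E_z[A_1f]\,dz=\int\mathbb E_z[B_1f]\,dz$. Averaging the two expressions proves the lemma. ∎

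**Part (a).** By (2), $1/L$ is jointly convex. Jensen's inequality and (3) give $\overline D\ge D$.

For the upper bound, fix $\lambda$ and put $e=\lambda a+(1-\lambda)b$. Convexity of the reciprocal gives
$$\frac{e}{\lambda A+(1-\lambda)B}\le\frac{\lambda a}{e}\cdot\frac aA+\frac{(1-\lambda)b}{e}\cdot\frac bB.$$
By independence, $\mathbb E_z[a/A]\le\kappa$ and $\mathbb E_z[b/B]\le\kappa$. Taking expectations, dividing by $e$ and integrating over $\lambda$ gives
$$\mathbb E_z[1/L(A,B)]\le\kappa/L(a,b). \tag{6}$$
Hence $\overline D\le\kappa D$.

With three of the four averages fixed, $1/L(A,B)$ is convex in the fourth. An average of $m+1$ values is the mean of its leave-one-out averages. By Jensen's inequality, adding one value to any list cannot increase $\mathbb E_z[1/L(A,B)]$. This proves monotonicity.

**Part (b).** Put $G=(A_1-B_1)(A_2-B_2)$. Applying Lemma A to the positive and negative parts of $H$ gives
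$$\mathbb EH^\pm=\frac12\int\mathbb E_z[G^\pm]\;\mathbb E_z[1/L(A_3,B_3)]\,dz.$$
The blocks are independent, so $\mathbb E_zG^+=\mathbb E_zG^-+(a-b)^2$. Therefore
$$\mathbb EH^+=\mathbb EH^-+\overline D\qquad\text{in }[0,\infty].$$
If either part has finite expectation, it follows that $\mathbb EH=\overline D$.

Next, $G^-\le A_1B_2+B_1A_2$, which has mean $2ab$. By (6) and (2),
$$\mathbb EH^-\le\kappa\int\frac{ab}{L(a,b)}\,dz\le\kappa\int\sqrt{ab}\,dz\le\kappa.$$

**Part (c).** The clipped variable is bounded below, so its expectation exists. If $\mathbb EH^+=\infty$, that expectation is infinite. Otherwise it is at least $\mathbb EH=\overline D$.

Suppose all weights lie in $[1/K,K]$. Then $A/a$ and $B/b$ lie in $[K^{-2},K^2]$ in every block. If $H<0$, the differences $A_1-B_1$ and $A_2-B_2$ have opposite signs, which forces $K^{-4}\le a/b\le K^4$. In that case $|H|\le\max(A_2,B_2)/\min(A_3,B_3)\le K^8$. ∎

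## B Proof of Theorem 2

Write $M=M_t$. By averaging over its internal randomness, we may assume the estimator is deterministic.

Let $\nu$ be a finitely supported law on $(0,\infty)$ with mean $\bar\nu$. Take the output space $[0,1]$, with $q_g=\xi_g=1$. Let $R_t^x=\nu$ for $x<\eta$, and $R_t^x=\delta_1$ otherwise. This instance is simple, with $Z_t=1-\eta+\eta\bar\nu$ and
$$D=\frac{\eta(1-\eta)}{Z_t}\,(\bar\nu-1)\log\bar\nu.$$
By (1), the lists of $\xi_t$ values at a gold-standard output and at a target output have the respective laws
$$(1-\eta)\delta_{\mathbf 1}+\eta\,\nu^{\otimes M}(ds),\qquad Z_t^{-1}\big[(1-\eta)\delta_{\mathbf 1}+\eta\,s_1\nu^{\otimes M}(ds)\big].$$

Taking $\eta=0$ shows that the estimator is zero when every value is $1$. Expanding the product of these laws, its expectation is therefore
$$\eta\,\Phi(\nu)+O(\eta^2),\qquad\Phi(\nu)=\int\varphi\,d\nu^{\otimes M},$$
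for a function $\varphi$ that does not depend on $\nu$. Letting $\eta\to0$, the hypotheses give
$$\Phi(\nu)\ge(\bar\nu-1)\log\bar\nu\ge0,\qquad\Phi(\nu)=0\ \text{ if }\bar\nu=1. \tag{7}$$

Fix a finite support containing points on both sides of $1$. On its probability simplex, $\Phi$ is a polynomial of degree at most $M$. The hyperplane $\bar\nu=1$ meets the interior of the simplex, and $\Phi$ attains its minimum $0$ there. So $\Phi$ and its first derivatives vanish on a relatively open part of the hyperplane, and hence on all of it. It follows that
$$\Phi(\nu)=(\bar\nu-1)^2\,\Psi(\nu),$$
where $\Psi$ is a polynomial of degree at most $M-2$, or zero if $M=1$. By (7), $\Psi(\nu)\ge1/L(\bar\nu,1)$ when $\bar\nu\ne1$.

**Part (a).** If $M\le2$, then $\Psi$ is constant. On the support $\{\lambda,2\}$ with $\lambda<1$, this constant is $\Phi(\delta_2)$, which does not depend on $\lambda$. It is also at least $1/L(\lambda,1)$, which diverges as $\lambda\to0$. This is a contradiction.

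**Part (b).** If $M=3$, then $\Psi$ is affine. Let $W=1\pm\sqrt{1-1/k}$ with equal probabilities, so that $\mathbb EW=1$ and $\mathbb E[1/W]=k$. Let $\nu$ be the law of $\lambda W$ for large $\lambda$, and adjoin $1/2$ to the support. The resulting instances have $\kappa_t(1)=k$. Since $\Psi$ is affine,
$$\Psi(\nu)=\mathbb E\,\Psi(\delta_{\lambda W})\ge\mathbb E[1/L(\lambda W,1)].$$
As $\eta\to0$, the ratio of the expectation to $D$ tends to
$$L(\lambda,1)\Psi(\nu)\ge\mathbb E\big[L(\lambda,1)/L(\lambda W,1)\big].$$
The right side tends to $\mathbb E[1/W]=k$ as $\lambda\to\infty$.

**Part (c).** With $M_t=1$, the expectation of AIDE on these instances is $\eta\int(s/Z_t-1)\log s\,\nu(ds)$. By [1, Theorem 1], it is no larger for other $M_t$. If the estimator never exceeded AIDE in expectation, we would have
$$(\bar\nu-1)\log\bar\nu\le\Phi(\nu)\le\int(s-1)\log s\,\nu(ds). \tag{8}$$
For $\lambda>1$, define
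$$P_\lambda(p)=\frac{\Phi\big((1-p)\delta_{1/2}+p\delta_\lambda\big)}{\lambda\log\lambda}.$$
By (8), $P_\lambda(p)\to p$ for every $p\in(0,1]$ as $\lambda\to\infty$. These polynomials have bounded degree, so $P_\lambda'\to1$ uniformly on $[0,1]$. But $P_\lambda$ has a double root at $p=1/(2\lambda-1)$, where $\bar\nu=1$. This is a contradiction. ∎

## C Proof of the upper bounds in Theorem 3

In this appendix, $C$ depends only on $K$ and may change between lines. Put $\gamma=(a-b)/(a+b)=\tanh(\theta/2)$. Then
$$\gamma^2\le\min(1,\theta^2),\qquad\frac{a+b}{L(a,b)}=\frac\theta\gamma\le2+|\theta|, \tag{9}$$
where $\theta/\gamma=2$ at $\theta=0$. By symmetry, $V=\frac12\int(a+b)\theta^2\,dz$ and $D=\frac12\int(a+b)\gamma\theta\,dz$. Thus (9) gives $V\le(2+\sup|\theta|)\,D$.

**Lemma C.** *On a $K$-regular instance, fresh blocks of size $m$ satisfy the following bounds, with norms taken under $\mathbb E_z$.*

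1. $\|A-B\|_4\le C(a+b)(\gamma^2+1/m)^{1/2}$.
2. $\|(a+b)/(A+B)\|_2\le C$ *and* $\|F(\omega)\|_2\le C/L(a,b)$.
3. $\|\log(A/B)-\theta\|_4\le Cm^{-1/2}$.
4. $\|F(\omega'\cup\omega'')-\frac12F(\omega')-\frac12F(\omega'')\|_2\le C/(m\,L(a,b))$.

*Proof.* Write $A=aw_1w_2$ and $B=bw_3w_4$, where the $w_l$ are the normalized averages. Put $\underline w=\min_lw_l$. Jensen's inequality gives $\|w_l\|_{12}\le K$ and $\|1/\underline w\|_{12}\le C$. The Marcinkiewicz–Zygmund inequality gives $\|w_l-1\|_{12}\le Cm^{-1/2}$.

Item 1 follows from $w_1w_2-1=(w_1-1)w_2+(w_2-1)$ and the same identity for $w_3w_4$. Item 2 follows from $A\ge a\underline w^2$ and $B\ge b\underline w^2$. Item 3 follows from $|\log w|\le|w-1|\,w^{-1/2}$ and Hölder's inequality.

For item 4, write $F=\int_0^1e_\lambda^{-1}\,d\lambda$, where $e_\lambda=\lambda aw_1w_2+(1-\lambda)bw_3w_4$. We have $0\le\partial_ke_\lambda\le e_\lambda/w_k$ and $0\le\partial_k\partial_le_\lambda\le e_\lambda/(w_kw_l)$. Hence
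$$|\partial_k\partial_lF|\le\frac{2F}{w_kw_l}\le\frac{2\,\underline w^{-4}}{L(a,b)}.$$
The pooled block has normalized averages $(w'+w'')/2$. Taylor's theorem at this midpoint bounds the difference in item 4 by
$$C\,\min(\underline w',\underline w'')^{-4}\,|w'-w''|^2/L(a,b).$$
The first random factor has $L^3$ norm at most $C$, and the second has $L^6$ norm at most $C/m$. Hölder's inequality completes the proof. ∎

**The denominator.** The probabilities satisfy $2^{-3n/2}\le v_n\le2^{3/2}\,2^{-3n/2}$. Step 5 therefore has expected cost at most $C$. Its conditional mean telescopes to the mean of $F$ on a fresh block of size $2^I$. Items 2 and 4 give
$$\mathbb E_z\tilde F^2\le\frac{C}{L(a,b)^2}\Big(1+\sum_n\frac{4^{-n}}{v_n}\Big)\le\frac{C}{L(a,b)^2}. \tag{10}$$

**The strata.** For the analysis, generate all pilots $\ell_0,\dots,\ell_{J-1}$ and the variable $\tilde H$ for every pair. Define
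$$\tau=\min\{j\in\{0,\dots,J\}:\ \ell_k^2>2^{-j}\text{ for all }j\le k<J\}.$$
The condition holds vacuously at $J$, and if it holds at $j$ it holds at $j+1$. Steps 2 and 3 thus test whether $\tau=j$, and the score in stratum $j$ is $\mathbf 1\{\tau=j\}\tilde H$. Both $\tau$ and $\tilde H$ are symmetric.

Suppose $2^{-j}\le\theta^2/4$. Then $\tau>j$ requires $|\ell_k-\theta|\ge|\theta|/2$ for some $k\ge j$. Item 3 and Markov's inequality give $\mathbb P_z(\tau>j)\le C4^{-j}\theta^{-4}$. Splitting the following sum at $2^j=4/\theta^2$, and also using $\tau\le J$, we obtain
$$\mathbb E_z2^\tau=1+\sum_{j<J}2^j\,\mathbb P_z(\tau>j)\le C\min(M,\,1+\theta^{-2}). \tag{11}$$

**Variance.** By Lemma A and independence under $\mathbb E_z$,
$$\mathbb E[2^\tau\tilde H^2]=\frac12\int\mathbb E_z[2^\tau]\;\mathbb E_z\!\left[\frac{(A_1-B_1)^2}{A_1+B_1}\right]\mathbb E_z[(A_2-B_2)^2]\;\mathbb E_z[\tilde F^2]\,dz.$$
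Items 1 and 2 and Cauchy–Schwarz bound the second factor by $C(a+b)(\gamma^2+1/M)$. Item 1 bounds the third by $C(a+b)^2(\gamma^2+1/M)$. With (10) and (11), the integrand is at most
$$C(a+b)\cdot\Big[\min(M,1+\theta^{-2})\,(\gamma^2+1/M)\Big]\cdot\Big[(\gamma^2+1/M)\,(\theta/\gamma)^2\Big].$$
By (9), the first bracket is at most $3$ and the second is at most $3\theta^2+8/M$. Hence $\mathbb E[2^\tau\tilde H^2]\le C(V+1/M)$. All pairs are independent, so
$$\operatorname{Var}\hat D_{\rm str}\le\sum_{j=0}^J\frac{\mathbb E[\mathbf 1\{\tau=j\}\tilde H^2]}{N2^{J-j}}=\frac{\mathbb E[2^\tau\tilde H^2]}{NM}\le\frac{C(V+1/M)}{NM}. \tag{12}$$

**Mean.** The preceding bound shows that $\tilde H$ is integrable. Summing over strata and applying Lemma A to its positive and negative parts gives
$$\mathbb E\hat D_{\rm str}=\mathbb E\tilde H=\frac12\int(a-b)^2\,\mathbb E_z\tilde F\,dz=\overline D(2^I,2^I).$$
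By Theorem 1 and (4), this lies between $D$ and $(1+C2^{-I})D$.

**Cost.** Consider a pair in stratum $j$. In step 2, pilot $k+1$ is drawn only if pilot $k$ passes. Steps 3–6 have expected cost at most $C2^J$, and for $j<J$ they are reached only if pilot $J-1$ passes. For $k\ge j$, Markov's inequality and item 3 give
$$\mathbb P(\ell_k^2>2^{-j})\le\mathbb P(\theta^2>2^{-j-2})+\mathbb P\big((\ell_k-\theta)^2>2^{-j-2}\big)\le2^{j+2}V+C4^{j-k}.$$
The expected cost of the pair is therefore at most
$$C2^j+C\sum_{k=j}^{J-1}2^k\big(2^jV+4^{j-k}\big)\le C2^j(1+MV).$$
Summing over pairs and strata gives $CNM(J+1)(1+MV)$.

Choose $M\in[1/d,2/d)$, $2^I\ge C'/\varepsilon$ and $N=\lceil C'/\varepsilon^2\rceil$, with $C'$ large enough in terms of $K$. Since $V\le KD$, the bounds on the mean, the variance and the cost prove part (a).

**The test.** Run Algorithm 2 with a budget equal to ten times the bound on its expected cost at $D=d$. Answer "$D\le d$" exactly when it finishes within budget and $\hat D_{\rm str}\le(1+\varepsilon/2)d$.

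If $D\le d$, the budget is exceeded with probability at most $1/10$. The threshold lies at least $\varepsilon d/4$ above the mean, and the variance is at most $\varepsilon^2d^2/200$. By Chebyshev's inequality, the total error probability is at most $0.18$.

If $D\ge(1+\varepsilon)d$, the threshold lies at least $\varepsilon D/4$ below the mean, and the variance is at most $\varepsilon^2D^2/200$. The error probability is then at most $0.08$. ∎

## D Proof of the lower bounds in Theorem 3

We first bound the information that one adaptively flipped coin gives about all scales together. Under $\mathbb E_*$, let $Y_1,Y_2,\dots$ be independent fair signs, and put $S_m=Y_1+\dots+Y_m$. For $j\ge1$, define
$$\Lambda_{j,m}=\frac12\prod_{l\le m}(1+2^{-j}Y_l)+\frac12\prod_{l\le m}(1-2^{-j}Y_l).$$
This martingale is the likelihood ratio of a coin whose mean is $\pm2^{-j}$ with equal probabilities.

**Lemma D.** *For every bounded stopping time $T$,*
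$$\sum_{j\ge1}4^j\,\mathbb E_*\frac{(\Lambda_{j,T}-1)^2}{1+\Lambda_{j,T}}\le27\,\mathbb E_*T.$$

*Proof.* Put $\rho_m=\max(m,\max_{l\le m}S_l^2)$ and $s=2^{-j}$. Then
$$\Lambda_{j,m}=(1-s^2)^{m/2}\cosh(S_m\operatorname{artanh}s).$$
We have $(1-s^2)^{m/2}\ge1-ms^2$ and $\operatorname{artanh}s\le1.1s$. Also $\cosh(1.1u)\le1+u^2$ for $|u|\le1$. Consequently
$$|\Lambda_{j,m}-1|\le4^{-j}\rho_m\qquad\text{whenever }\rho_m\le4^j.$$

Let $\sigma$ be the first time at which $\rho_m\ge4^j$. Both $m$ and $|S_m|$ move in unit steps, so $\rho_\sigma=4^j$ and $\Lambda_{j,\sigma}\le2$.

On $\{T<\sigma\}$, the fraction in the lemma is at most $16^{-j}\rho_T^2$. On $\{T\ge\sigma\}$, it is at most $1+\Lambda_{j,T}$, and optional stopping gives
$$\mathbb E_*[1+\Lambda_{j,T};\,T\ge\sigma]=\mathbb E_*[1+\Lambda_{j,\sigma};\,T\ge\sigma]\le3\,\mathbb P_*(\rho_T\ge4^j).$$
The sum in the lemma is therefore at most
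$$\mathbb E_*\Big[\rho_T^2\sum_{4^j>\rho_T}4^{-j}+3\sum_{4^j\le\rho_T}4^j\Big]\le\frac{16}3\,\mathbb E_*\rho_T.$$
Doob's inequality gives $\mathbb E_*\max_{l\le T}S_l^2\le4\,\mathbb E_*S_T^2=4\,\mathbb E_*T$. Hence $\mathbb E_*\rho_T\le5\,\mathbb E_*T$. ∎

**The instances.** Take the output space $[0,1]$, with $q_g=\xi_g=1$. Let $s(x)\in[-\frac12,\frac12]$ have a symmetric law $\Pi$ when $x$ is uniform. Target meta-inference at $x$ returns $1+Y/2$, where $Y$ is a sign with mean $s(x)$. Then $Z_t=1$ and $q_t=1+s/2$. The weights lie in $[2/5,2]$ and $|\theta|<1$, so the instance is $3$-regular. By symmetry of $\Pi$,
$$D=\int f\,d\Pi,\qquad f(s)=\frac s2\operatorname{artanh}\frac s2\ge\frac{s^2}4.$$

Fix $0<d_0\le1/64$. Put $J_0=\lfloor\log_4(1/(16d_0))\rfloor\ge1$, and for $1\le j\le J_0$ put
$$p_j=\frac{d_0}{J_0\,f(2^{-j})}\le\frac{4^{j+1}d_0}{J_0}.$$
Their sum $p$ is at most $1/3$. For $0\le\eta\le1/2$, let $\Pi_\eta$ give mass $(1+\eta)p_j/2$ to each of $\pm2^{-j}$, and the remaining mass to $0$. The corresponding divergence is exactly $(1+\eta)d_0$.

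**Reduction to coins.** A gold-standard output provides a new coin with mean drawn from $\Pi$. Each target meta-inference run at that output flips the coin once.

By (1), the sequence of signs at a target output, beginning with the forward value, has density $1+Y_1/2$ relative to the sequence from such a coin. To simulate it, take a new coin with flips $Y'_l$ and an independent sign $\zeta$ with $\mathbb P(\zeta=1)=3/4$, and report $Y_l=\zeta Y_1'Y_l'$. This has the required law because $\Pi$ is symmetric.

The simulation does not depend on $\Pi$. So every black-box procedure becomes a procedure that flips independent coins, with no more flips than runs.

**One coin.** Put $U_m=\sum_jp_j(\Lambda_{j,m}-1)\ge-1/3$. Under $\Pi_\eta$, the first $m$ flips have density $1+(1+\eta)U_m$ relative to fair flips. The likelihood ratio of $\Pi_\eta$ to $\Pi_0$ is thus
$$G_m=1+\eta\,\frac{U_m}{1+U_m}\ge\frac34.$$
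Let $T$ be a bounded stopping time, and write $\mathbb E_0$ for expectation under $\Pi_0$. We have $\mathbb E_0G_T=1$, and $-\log G\le-(G-1)+(G-1)^2$ for $G\ge1/2$. Hence
$$\mathbb E_0[-\log G_T]\le\mathbb E_0(G_T-1)^2=\eta^2\,\mathbb E_*\frac{U_T^2}{1+U_T}.$$
Since $1-p\ge p$, we have $1+U_T\ge\sum_jp_j(1+\Lambda_{j,T})$. Cauchy–Schwarz then gives
$$\frac{U_T^2}{1+U_T}\le\sum_jp_j\,\frac{(\Lambda_{j,T}-1)^2}{1+\Lambda_{j,T}}.$$
Also $\mathbb E_0T=\mathbb E_*[(1+U_T)T]\ge\frac23\mathbb E_*T$. Combining these bounds with Lemma D yields
$$\mathbb E_0[-\log G_T]\le\frac{162\,\eta^2d_0}{J_0}\,\mathbb E_0T. \tag{13}$$

**Many coins.** Consider a procedure that stops almost surely on both instances and makes $n$ runs in expectation under $\Pi_0$. Truncate it after a fixed number of runs, and let $T_l$ be the number of flips of coin $l$.

Given the internal randomness, the probability of a transcript is the product over coins of the probabilities of the observed flips. The KL divergence from the transcript law under $\Pi_0$ to that under $\Pi_\eta$ is therefore $\sum_l\mathbb E_0[-\log G^{(l)}_{T_l}]$.

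Condition on the internal randomness and on the complete flip sequences of all coins other than $l$. The law of coin $l$ is unchanged. The count $T_l$ becomes a bounded stopping time for that coin, since whether flip $m+1$ is ever requested depends only on its first $m$ flips. Applying (13) and summing over $l$ bounds the KL divergence by $162\,\eta^2d_0n/J_0$.

We now apply Pinsker's inequality and remove the truncation. The two laws of the procedure's answer satisfy
$$\mathrm{TV}\le9\eta\sqrt{d_0n/J_0}. \tag{14}$$

**Conclusion.** For part (c), take $d_0=d$ and $\eta=\varepsilon$. A valid test requires $\mathrm{TV}\ge1/3$.

For part (b), take $d_0=d/2$ and $\eta=16\varepsilon$. Both divergences are at most $d$, and they differ by $8\varepsilon d$. Thresholding the estimate at their midpoint errs with probability at most $1/16$ on each instance, so $\mathrm{TV}\ge7/8$.

In both cases $J_0$ is at least a constant multiple of $\log(1/d)$, and (14) gives $n\ge c\,n_*$. ∎

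## E Bias and cost of AIDE

Suppose the gold standard is tractable. Draw $x\sim q_g$, and let $h=\bar\xi_t(x)/(Z_tq_g(x))$ be formed from $M_t$ meta-inference runs. Then $\mathbb Eh=1$. If $h$ is bounded away from zero and $h\le\beta$, then (1), exchangeability and (2) give
$$\mathbb E\hat D_{\rm AIDE}=\mathbb E[(h-1)\log h]=\mathbb E\frac{(h-1)^2}{L(h,1)}\ge\frac{\operatorname{Var}h}{\beta}. \tag{15}$$

**Proof of Corollary 4.** Here $h$ is an average of $M_t$ conditionally independent copies of $w(X_T)$. Since $x\sim\pi$, also $X_T\sim\pi$. The law of total variance gives
$$\operatorname{Var}h=\operatorname{Var}\mathbb E[w(X_T)\mid x]+\frac{\mathbb E\operatorname{Var}(w(X_T)\mid x)}{M_t}\ge\frac{\operatorname{Var}_\pi w}{M_t}=\frac{\chi^2(q_0\|\pi)}{M_t}.$$
The bound for AIDE follows from (15). The bounds on $\mathbb E\hat D_{\rm rel}$ follow from Theorem 1 and (5). In every block, $A$ and $B$ lie in $\pi(x)\pi(x')\,[\alpha,\beta]$. So $|H|\le\beta/\alpha$, which gives the variance bound. ∎

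**Proof of Proposition 5.** First take the instance of Appendix D with $\Pi=\delta_0$. It has $D=0$, $h\le3/2$ and $\operatorname{Var}h=1/(4M_t)$. By (15), the bias is at least $1/(6M_t)$. Hence $M_t\ge1/(6\varepsilon d)$.

Next take tractable densities on $[0,1]$, with $q_g=1$ and $q_t=1\pm u$ on the two halves, where $u=\sqrt d/2$. This instance is $3$-regular, and $D=u\operatorname{artanh}u\le d$. The gold-standard outputs contribute variance $(\operatorname{artanh}u)^2/N_g\ge d/(4N_g)$. Hence $N_g\ge1/(4\varepsilon^2d)$.

AIDE makes at least $N_gM_t\ge1/(24\,\varepsilon^3d^2)$ runs. ∎
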